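\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\bm 1}
\newcommand{\T}{\top}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\diag}{diag}

\title{Identifiability of Nonnegative Matrix Factorization\\ Beyond Sufficient Scattering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fu, Huang and Sidiropoulos showed that a determinant criterion recovers both factors of $X=WH^\T$ when $W$ has full column rank and the nonnegative, column-normalized factor $H$ is sufficiently scattered. We determine exactly when their criterion succeeds. We also replace the ball in the scattering condition by any symmetric convex body whose coordinate sections contain ellipsoids of large enough volume. This condition is sufficient, and it is necessary up to an optimal factor $\sqrt e$. Sufficient scattering, by contrast, can be too demanding by a factor of order $\sqrt r$ in rank $r$. The gain is also present for typical data. For a large random $N\times r$ factor of small density $\theta$, the criterion needs $1-r/N$ of order $\theta$, up to logarithms, whereas sufficient scattering needs order at least $\sqrt\theta$.
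\end{abstract}

\section{Introduction}

In nonnegative matrix factorization (NMF) \cite{LS}, one observes $X=WH^\T\in\R^{M\times N}$ and looks for the factors $W\in\R^{M\times r}$ and $H\in\R^{N\times r}$, at least one of which is nonnegative. In source separation, spectral unmixing and topic modeling, the factors are the quantities of interest. It therefore matters whether the data determine them.

The first guarantees placed conditions on both factors \cite{DS,HSS}. Volume minimization (VolMin) needs only full column rank of $W$, provided that $H$ is \emph{sufficiently scattered} and has unit row sums \cite{FMHS,Lin}. Fu, Huang and Sidiropoulos \cite{FHS} replaced the row sums by column sums. Later work treated a normalization of $W$ \cite{LGA}, maximum-volume formulations \cite{TE,VG}, and noise \cite{BGS}. For nonnegative factors, all these results keep the sufficiently scattered condition or a close variant. Conditions of other types are known for other criteria. They involve the number of data points on each facet \cite{AG}, or an ellipsoid that depends on $W$ \cite{DLW}. The latter condition is necessary and sufficient for a norm-regularized autoencoder.

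In this letter, we keep the criterion of \cite{FHS} and its assumption on $W$, and weaken the assumption on $H$ as far as possible. Theorem~\ref{thm:main} gives a necessary and sufficient condition, together with a scattering condition that is necessary up to a constant independent of $r$. Theorem~\ref{thm:random} shows that, for random sparse factors, the new scattering condition holds with a nearly minimal number of samples in excess of $r$, in a range where sufficient scattering fails.

\section{Background}

Throughout, $X=W_\natural H_\natural^\T$ has rank $r\ge2$ and $H_\natural\ge0$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_k$ for the coordinate vectors, and $\one$ for the all-one vector. The criterion of \cite{FHS} is
\begin{equation}\label{eq:crit}
\min_{W\in\R^{M\times r},\,H\in\R^{N\times r}}\ \det(W^\T W)\quad\text{s.t.}\quad X=WH^\T,\quad H^\T\one=\one,\quad H\ge0 .
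\end{equation}

\begin{Def}[Identifiability]
The criterion \emph{identifies} the factors if each of its optimal solutions has the form $(W_\natural\Pi D,\,H_\natural\Pi D^{-1})$, with $\Pi$ a permutation matrix and $D$ an invertible diagonal matrix.
\end{Def}

\begin{Def}[Sufficiently scattered \cite{HSS,FHS}]
A matrix $H\ge0$ is \emph{sufficiently scattered} if $Ha\ge0$ implies $\|a\|\le\one^\T a$, with equality only for nonnegative multiples of the $e_k$.
\end{Def}

This is the dual form of the usual definition. Let $\bar H$ be $H_\natural$ with its columns scaled to sum to one. The proof of \cite[Theorem~1]{FHS} shows that \eqref{eq:crit} identifies the factors when $\bar H$ is sufficiently scattered.

That theorem is stated with $H_\natural$ in place of $\bar H$, but the normalization cannot be omitted. Consider
\[
H=\begin{bmatrix}0&0&1\\0&1&0\\3&0&1\\3&1&0\end{bmatrix},\qquad
A=\begin{bmatrix}-1&0&0\\3&1&0\\3&0&1\end{bmatrix}.
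\]
The cone $\{a:Ha\ge0\}$ is generated by $e_1,e_2,e_3$ and $(-1,3,3)^\T$. Since $\sqrt{19}<5$, the matrix $H$ is sufficiently scattered. So is $HA$, which has the same rows in a different order. Yet the first column of $HA$ is not a multiple of a column of $H$. Thus $WH^\T=(WA^{-\T})(HA)^\T$ has two inequivalent sufficiently scattered factorizations, and no criterion can identify both. We therefore work with $\bar H$.

Define
\[
\cK=\cone\{\bar H^\T\},\qquad \cP=\{a\in\R^r:\bar Ha\ge0,\ \one^\T a=1\}.
\]
The matrix $\bar H$ maps $\cP$ injectively into the probability simplex, so $\cP$ is a polytope. It contains every $e_k$ and generates the dual cone of $\cK$. Let $F$ be the matrix whose columns are the vertices of $\cP$ other than $e_1,\dots,e_r$. These are the normals of the facets of $\cK$ that do not lie in a coordinate hyperplane.

By strict convexity of the ball, $\bar H$ is sufficiently scattered exactly when every column of $F$ has norm less than one. In other words, each of these facets must stay outside the unit ball around $\one$. This constrains every direction separately, whereas a determinant measures only volume. The next section exploits the difference.

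\section{Main Results}

For $S\subseteq\{1,\dots,r\}$, let $\R^S$ be the corresponding coordinate subspace.

\begin{Def}[Scattering radius]\label{def:rho}
The \emph{scattering radius} $\rho(H_\natural)$ is the supremum of the numbers $\rho$ for which there is an origin-symmetric convex body $\cB\subset\R^r$ with the following properties.
\begin{enumerate}
\item[1)] $\one+z\in\cK$ for every $z\in\cB\cap[-1,1]^r$.
\item[2)] For every nonempty $S$, the section $\cB\cap\R^S$ contains a centered ellipsoid whose volume is at least that of the $|S|$-dimensional ball of radius $\rho$.
\end{enumerate}
\end{Def}

The ellipsoids may have any shape and may change with $S$. If $\bar H$ is sufficiently scattered, we can take for $\cB$ a ball of radius slightly larger than one, so $\rho(H_\natural)>1$.

\begin{Theorem}\label{thm:main}
Let $X=W_\natural H_\natural^\T$ have rank $r$, with $H_\natural\ge0$.
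\begin{enumerate}
\item[(a)] Criterion \eqref{eq:crit} identifies the factors if and only if every minor of $F$, of every positive order, has absolute value less than one.
\item[(b)] If $\rho(H_\natural)>1$, then \eqref{eq:crit} identifies the factors. Conversely, if it identifies them, then $\rho(H_\natural)>1/\sqrt e$.
\item[(c)] Both constants are optimal. For every $r\ge3$, identification fails for some $H_\natural$ with $\rho(H_\natural)=1$. For every $\varepsilon>0$ and all large $r$, it succeeds for some $H_\natural$ with $\rho(H_\natural)<1/\sqrt e+\varepsilon$.
\end{enumerate}
\end{Theorem}

Part (b) contains the result of \cite{FHS}. Section~\ref{sec:disc} gives factors with $\rho(H_\natural)>1$ whose facets are about $\sqrt r$ times closer to $\one$ than sufficient scattering permits. Table~\ref{tab} compares the assumptions.

\begin{table}[t]
\centering\small
\caption{Conditions for identifiability. SS means nonnegative and sufficiently scattered.}\label{tab}
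\begin{tabular}{|l|l|l|l|}
\hline
Result & $W_\natural$ & $H_\natural$ & Status\\ \hline
Plain NMF \cite{HSS} & SS & SS & sufficient\\
VolMin \cite{FMHS,Lin} & full rank & SS, unit row sums & sufficient\\
Criterion \eqref{eq:crit} \cite{FHS} & full rank & $\bar H$ is SS & sufficient; can be off by about $\sqrt r$\\
Theorem~\ref{thm:main}(b) & full rank & $\rho(H_\natural)>1$ & sufficient; necessary up to $\sqrt e$\\
Theorem~\ref{thm:main}(a) & full rank & minors of $F$ in $(-1,1)$ & necessary and sufficient\\ \hline
\end{tabular}
\end{table}

Our second result concerns the random model used in the simulations of \cite{FHS}, at small density.

\begin{Theorem}\label{thm:random}
There are absolute constants $\theta_0,c_0,C_0>0$ with the following property. Fix $\theta\in(0,\theta_0]$ and $\delta\in(0,1)$, and let $N\to\infty$ with $r/N\to1-\delta$. Let the entries of $H_\natural$ be independent, zero with probability $1-\theta$, and uniform on $[0,1]$ otherwise. With probability tending to one, $H_\natural$ has rank $r$ and the following hold for every $W_\natural$ of rank $r$.
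\begin{enumerate}
\item[(a)] If $\delta\ge C_0\,\theta\log^4(1/\theta)$, then $\rho(H_\natural)>1$, and \eqref{eq:crit} identifies the factors.
\item[(b)] If $\delta<\theta$, then \eqref{eq:crit} does not identify the factors.
\item[(c)] If $\delta\le c_0\sqrt\theta$, then $\bar H$ is not sufficiently scattered.
\end{enumerate}
\end{Theorem}

Several ingredients come from earlier work. The reduction to a determinant and the use of Hadamard's inequality are from \cite{FHS}. The converse in Theorem~\ref{thm:main}(b) applies Nikolov's Cauchy--Binet argument for optimal designs \cite{Nik} to each coordinate section. Minors and enclosing ellipsoids have also been compared in discrepancy theory \cite{LSV,MNT}. The closest precursor of Definition~\ref{def:rho} that we know is \cite[Theorem~2]{DLW}, where a single ellipsoid centered at the mean excludes orthogonal changes of a nonnegative factor.

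\section{Proof of Theorem 1}

By a \emph{minor of a set} $\cG\subset\R^r$ we mean a minor of a matrix whose columns belong to $\cG$.

\begin{Lemma}\label{lem:det}
Suppose that all minors of $\cG$ have absolute value less than one. Let the columns of $A\in\R^{r\times r}$ lie in $\conv(\cG\cup\{\pm e_1,\dots,\pm e_r\})$. Then $|\det A|<1$, unless $A$ is a signed permutation matrix.
\end{Lemma}

\begin{proof}
Write each column as a convex combination of distinct generators with positive weights. By multilinearity, $\det A$ is a weighted average of determinants of matrices of generators. Expanding along the columns $\pm e_k$ shows that each such determinant has absolute value less than one, unless the matrix is a signed permutation. If $|\det A|\ge1$, all these matrices must be signed permutations with the same determinant. Two such matrices cannot differ in exactly one column. Hence each column of $A$ is a single generator, and $A$ is a signed permutation.
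\end{proof}

\paragraph{Part (a).}
Write $X=\bar W\bar H^\T$. Since $X$ has rank $r$, the feasible points of \eqref{eq:crit} are the pairs $(\bar WA^{-\T},\bar HA)$, where $A$ is invertible and has its columns in $\cP$. The objective equals $\det(\bar W^\T\bar W)/(\det A)^2$, and its minimum is attained because $\cP$ is compact. Identification is therefore equivalent to
\begin{equation}\label{eq:red}
|\det A|<1\quad\text{for every non-permutation matrix $A$ with columns in $\cP$.}
\end{equation}
If all minors of $F$ lie in $(-1,1)$, Lemma~\ref{lem:det} gives \eqref{eq:red}, because $-e_k\notin\cP$. Conversely, take a minor of $F$ with row set $S$, and append the vectors $e_k$, $k\notin S$, to the chosen columns of $F$. The resulting matrix is not a permutation, and its determinant equals the minor up to sign. So \eqref{eq:red} forces the minor into $(-1,1)$.

\paragraph{Part (b).}
We have $\one+z\in\cK$ if and only if $a^\T z\ge-1$ for all $a\in\cP$. By symmetry and polarity, requirement 1) of Definition~\ref{def:rho} is thus equivalent to
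\begin{equation}\label{eq:polar}
\cP\subseteq(\cB\cap[-1,1]^r)^\circ=\conv(\cB^\circ\cup\{\pm e_1,\dots,\pm e_r\}).
\end{equation}
Let $s=|S|$. The ellipsoid in requirement 2) is the image of the unit ball under a matrix $T_S$ that satisfies
\begin{equation}\label{eq:TS}
|\det T_S|\ge\rho^s,\qquad \|T_S^\T b_S\|\le1\quad\text{for all }b\in\cB^\circ .
\end{equation}
By Hadamard's inequality, every minor of $\cB^\circ$ of order $s$ is at most $\rho^{-s}$ in absolute value. If $\rho>1$, then Lemma~\ref{lem:det} and \eqref{eq:polar} give \eqref{eq:red}.

For the converse, let $\cG$ consist of the columns of $F$ and the vectors $e_k/2$. By part (a), its minors lie in $(-1,1)$. The body $\cB=\{z:|g^\T z|\le1\text{ for all }g\in\cG\}$ satisfies \eqref{eq:polar}. Fix $S$, and choose probability weights $p_g$ that maximize the determinant of $\Sigma=\sum_g p_g\,g_Sg_S^\T$. This matrix is positive definite. Differentiating $\log\det((1-t)\Sigma+t\,g_Sg_S^\T)$ at $t=0$ gives $g_S^\T\Sigma^{-1}g_S\le s$ for every $g\in\cG$. Hence $\cB\cap\R^S$ contains the ellipsoid $\{z:s\,z^\T\Sigma z\le1\}$. By the Cauchy--Binet formula,
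\[
\det(s\Sigma)\le s^s\sum_{\cG'\subseteq\cG,\ |\cG'|=s}\ \prod_{g\in\cG'}p_g\le\frac{s^s}{s!}<e^s .
\]
The ellipsoid thus has larger volume than the ball of radius $1/\sqrt e$. There are finitely many $S$, so $\rho(H_\natural)>1/\sqrt e$.

\paragraph{Part (c).}
Every polytope in $\{\one^\T a=1\}$ that contains $e_1,\dots,e_r$ is the polytope $\cP$ of some factor. Indeed, its dual cone is polyhedral, lies in the nonnegative orthant, and has $\one$ in its interior. Thus $\one$ is a combination of all its generators with positive coefficients, and the terms of this combination can serve as the rows of $\bar H$.

For $r\ge3$, let $\cP$ be the convex hull of the columns of $I$ and of the orthogonal matrix $\frac2r\one\one^\T-I$. Then \eqref{eq:red} fails, while the unit ball satisfies \eqref{eq:polar}. By part (b), $\rho(H_\natural)=1$.

For the other constant, fix $0<R<\sqrt e$, and put $n=r^5$ and $P=I-\one\one^\T/r$. Let $g_1,\dots,g_n$ be independent standard Gaussian vectors in $\R^r$, and set
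\[
f_i=\frac{\one}{r}+\frac{R}{\sqrt r}Pg_i,\qquad \cP=\conv\{e_1,\dots,e_r,f_1,\dots,f_n\}.
\]

We first prove identification. Let $t=\lceil\log^2r\rceil$. Since $\E(\chi_j^2)^t\le(j+2t)^t$, the length of the projection of $f_i$ onto a fixed $j$-dimensional subspace has $L^{2t}$ norm at most $d_j=(1+R\sqrt{j+2t})/\sqrt r$. Apply Gram--Schmidt and condition on one column at a time. This shows that a minor of order $s$ of $[f_1,\dots,f_n]$ has $L^{2t}$ norm at most $d_1\cdots d_s$. The $d_j$ increase, and $(d_1\cdots d_r)^{1/r}\to R/\sqrt e$. So for large $r$ we have $d_1\cdots d_s\le q^s$ for all $s$, with a fixed $q<1$. By Markov's inequality, the probability that some minor has absolute value at least one is at most $\sum_{s\ge1}(rn\,q^{2t})^s=o(1)$. Lemma~\ref{lem:det} now gives \eqref{eq:red}.

We next bound the scattering radius. Let $Z=n^{-1/2}[g_1,\dots,g_n]$. The empirical second and fourth moment tensors of the $g_i$ have mean squared Frobenius error $O(r^4/n)=o(1)$. Hence, with probability tending to one,
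\[
\|ZZ^\T-I\|=o(1),\qquad \frac1n\sum_i(x^\T g_i)^4\le4\quad\text{for all unit vectors }x.
\]
Let $(\cB,\rho)$ be any pair admissible in Definition~\ref{def:rho}. By \eqref{eq:polar}, $f_i=b_i+u_i$ with $b_i\in\cB^\circ$ and $\|u_i\|_1\le1$. The nuclear norm of $U=\frac{\sqrt r}{n}\sum_iu_ig_i^\T$ is
\[
\max_{O\text{ orthogonal}}\frac{\sqrt r}{n}\sum_iu_i^\T Og_i\le\max_O\frac{\sqrt r}{n}\sum_i\|Og_i\|_4\le\sqrt r\,(4r)^{1/4}=o(r).
\]
Put $Y=\sqrt{r/n}\,[b_1,\dots,b_n]$. Then $YZ^\T$ differs from $R\,ZZ^\T-U$ by a matrix of rank at most two. It follows that $Y$ has $s=r-o(r)$ singular values that are at least $R-o(1)$. The principal minors of order $s$ of $YY^\T$ therefore sum to at least $(R-o(1))^{2s}$. There are only $e^{o(r)}$ of them, so one of them, indexed by $S$, is at least $(R-o(1))^{2s}$.

On the other hand, \eqref{eq:TS} shows that $T_S^\T(YY^\T)_{S,S}T_S$ has trace at most $r$. By the AM--GM inequality, the same minor is at most $(r/s)^s\rho^{-2s}$. Thus $\rho\le1/R+o(1)$, uniformly in $\cB$. Taking $R$ close to $\sqrt e$ completes the proof. \hfill$\square$

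\section{Proof of Theorem 2}

We rescale the factor so that its entries have mean one, and write it as $H=\one\one^\T+\sigma G$. Here $\sigma^2=4/(3\theta)-1$, and the entries of $G$ are i.i.d.\ with mean zero, variance one and $G_{nk}^2\le4/\theta$. Let $\nu=H^\T\one/N$ and $L=\log(1/\theta)$. For vectors of length at most $N$ we use the normalized quantities
\[
|y|_p=\Big(\frac1N\sum_n|y_n|^p\Big)^{1/p},\qquad\langle y,z\rangle=\frac1Ny^\T z .
\]
The letters $c,C$ denote positive absolute constants that do not depend on $c_0$ or $C_0$. Terms $o(1)$ and $O(\cdot)$ may depend on $\theta$ and $\delta$. Assertions about $G$ hold with probability tending to one. We identify a subvector $a_J$ with its extension by zeros.

The main step shows that any $a$ with $|Ha|_1\le1$ is the sum of a vector of $\ell_1$ norm about one and a vector in a fixed ellipsoid with small coordinate widths. We first collect the probabilistic tools.

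\subsection{Probabilistic tools}

Call an index set \emph{thin} if it has at most $N/\log^2N$ elements. We use three consequences of standard results \cite{BS,Ver}.

\begin{enumerate}
\item[(F1)] All row and column averages of $H$ are $1+o(1)$, uniformly, and $\|G\|\le3\sqrt N$. These follow from Hoeffding's inequality and the Bai--Yin theorem.

\item[(F2)] For fixed $\kappa\in(0,6]$, the matrix $GG^\T$ has at least $c\kappa N$ eigenvalues in $[0,\kappa^2N]$. To see this, append independent columns to make $G$ square, which only increases $GG^\T$, and use the quarter-circle law.

\item[(F3)] Fix a function $\varphi$ with $|\varphi(s)-\varphi(t)|=O(|s-t|(1+|s|+|t|))$. Let $V=m\one+Gx$, where $m$ and $\|x\|$ are $O(1)$ and $x$ has thin support. Then the averages over $n$ of $\varphi(V_n)$ and of $\varphi(V_n)1_{\{H_{nk}>0\}}$ are within $o(1)$ of their expectations, uniformly in $m,x,k$. This follows from Bernstein's inequality on a $1/N$-net, which has $e^{o(N)}$ points. The statement for $\varphi(V_n)$ also holds for $G^\T$.
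\end{enumerate}

Apply (F3) to $\varphi(s)=(|s|-R)_+^2$ with arbitrarily large fixed $R$. It shows that clipping such a $V$ at a level $\ell\ge\log N$, or deleting a thin set of its entries, changes it by $o(1)$ in $|\cdot|_2$. With $\varphi(s)=s^2$ and $G^\T$, it gives $\|G_{I,:}\|^2\le(1+o(1))r$ for every thin $I$.

The next lemma transfers Gordon's comparison theorem to $G$ by the Lindeberg method. It is a variant of \cite[Theorem~2.5]{HS}; see also \cite{Cha,OT}. We prove it because we need an exponentially small failure probability.

\begin{Lemma}\label{lem:comp}
Let $\log N\le\ell\le N^{1/100}$. Let $G'$ have at most $N$ rows and columns, with i.i.d.\ entries distributed as those of $G$. Let $\cX$ be a nonrandom set of pairs $(x,v)$ that are \emph{flat}, meaning
\[
\|x\|\le1,\qquad\|x\|_\infty\le\ell/\sqrt N,\qquad\|v\|_\infty\le2\ell .
\]
Let $z,g$ be independent standard Gaussian vectors, and let $b=O(1)$. Suppose that, with probability $1-o(1)$,
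\[
\big|\|x\|z-v\big|_2-|g^\T x|/\sqrt N\ge b\quad\text{on }\cX .
\]
Then $|G'x-v|_2\ge b-o(1)$ on $\cX$, with probability at least $1-\exp(-N/\ell^7)$. The error is uniform over families for which the hypothesis is uniform.
\end{Lemma}

\begin{proof}
Let $\mathcal U=\{u:|u|_2\le1,\ \|u\|_\infty\le\ell^2\}$. It suffices to bound $\Phi=\inf_{\cX}\max_{\mathcal U}\langle u,G'x-v\rangle$ from below. Each entry of $G'$ has a coefficient of size at most $\ell^3N^{-3/2}$. By McDiarmid's inequality, $\Phi\ge\E\Phi-\ell^{-1/4}$ with the stated probability.

Replace $\cX$ and $\mathcal U$ by $1/N$-nets, of cardinality $\exp(O(N\log N))$. Then replace the minimum and maximum by their log-sum-exp versions with parameter $\beta=N\log^2N$. These steps change $\E\Phi$ by $o(1)$. The third derivative of the smoothed function in any one entry is $O(\beta^2\ell^9N^{-9/2})$. Replacing the entries one at a time by standard Gaussians therefore changes its expectation by $O(\ell^9N^{-1/2}\log^4N)=o(1)$.

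Gordon's theorem \cite{Gor} states that, for a standard Gaussian matrix $\Gamma$, an independent standard Gaussian scalar $\xi$, finite families $x_i,u_j$ and any numbers $c_{ij}$,
\[
\E\min_i\max_j\big(u_j^\T\Gamma x_i+\xi\|u_j\|\|x_i\|+c_{ij}\big)\ge\E\min_i\max_j\big(\|x_i\|z^\T u_j+\|u_j\|g^\T x_i+c_{ij}\big).
\]
After division by $N$, the term with $\xi$ contributes $o(1)$. Writing $d=\|x\|z-v$, we obtain
\[
\E\Phi\ge\E\inf_{\cX}\max_{\mathcal U}\big(\langle u,d\rangle+|u|_2\,g^\T x/\sqrt N\big)-o(1).
\]
The maximum is always nonnegative. With probability $1-o(1)$ we have $\|z\|_\infty\le\ell$. Then $u=d/\max(|d|_2,3/\ell)$ lies in $\mathcal U$ and gives $\langle u,d\rangle\ge|d|_2-3/\ell$. Hence $\E\Phi\ge b-o(1)$.
\end{proof}

\paragraph{Reduction to flat vectors.}
Consider the scales $\ell=(\log N)^{5^j}$ for $0\le j\le\log\log\log N$. They are all $N^{o(1)}$, and the intervals $(\ell,\ell^5]$ are disjoint. Given one or two vectors of bounded $|\cdot|_2$ norm, there is thus a \emph{good scale} $\ell$ at which their entries of magnitude in $(\ell,\ell^5]$ have $|\cdot|_2$ norm $o(1)$. Only $O(N/\ell^{10})$ entries exceed $\ell^5$, and we call them \emph{large}.

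We will fix the positions of the large entries, and round their values and a few bounded scalars to a $1/N$-net. There are $\exp(O(N/\ell^9))$ such choices at scale $\ell$. Lemma~\ref{lem:comp} can therefore be applied to all choices and all scales at once, conditionally on the rows or columns of $G$ at those positions.

\begin{Lemma}\label{lem:left}
Fix $\kappa\in(0,1)$. For a unit vector $u\in\R^N$, let $\beta$ be the norm of its $\lceil\kappa N\rceil$ entries of largest magnitude. For all such $u$ and all real $m$,
\[
\beta^2\le C\big(|G^\T u-m\one|_2+\delta+\kappa\log(e/\kappa)\big).
\]
\end{Lemma}

\begin{proof}
By (F1), we may assume $m=O(1)$. Take a good scale $\ell$ for $\sqrt N u$, and let $J$ index the large entries. Let $x$ keep the entries of $u$ of magnitude at most $\ell/\sqrt N$. Round $m,u_J,\|x\|,\beta$, and condition on the rows in $J$. Put $G'=(G_{J^c,:})^\T$ and $v=-\clip_\ell(G^\T u_J-m\one)$. By (F1) and (F3),
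\[
|G'x-v|_2=|G^\T u-m\one|_2+o(1),\qquad |v|_2^2\ge(1-\delta)\|u_J\|^2-o(1).
\]

Let $t(x')$ be the norm of $x'$ after its $\lceil\kappa N\rceil$ largest entries are removed. Let $\cX$ consist of the flat pairs $(x',v)$ with $\|x'\|=\|x\|$ and $t(x')^2\le1-\beta^2$, up to rounding. It contains $(x,v)$. Since $v$ is fixed, $|\|x'\|z-v|_2^2\ge1-\delta-o(1)$ on $\cX$.

The $\lceil\kappa N\rceil$ largest entries of $g$ have norm at most $\omega\sqrt N$, where $\omega^2=C\kappa\log(e/\kappa)$. With $t=t(x')$, this gives
\[
|g^\T x'|/\sqrt N\le t+\omega\sqrt{1-t^2}+o(1)\le1+\omega^2-\beta^2/4+o(1).
\]
Lemma~\ref{lem:comp} yields $|G^\T u-m\one|_2\ge\beta^2/4-\delta-\omega^2-o(1)$.
\end{proof}

The following is an $\ell_1$--$\ell_2$ inequality of Kashin type, valid once a thin set of columns is set aside.

\begin{Lemma}\label{lem:right}
Let $\delta\ge\theta$ and $\Lambda=C\sqrt{L/\delta}$, with $C$ large enough. For every $(m,a)$ such that $y=m\one+Ga$ satisfies $|y|_1\le1$, we have $|m|+\|a\|=O(1)$, and there is a thin set $J$ with $|Ga_{J^c}|_2\le\Lambda$.
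\end{Lemma}

\begin{proof}
By homogeneity we may normalize instead by $|m|+\|a\|=1$, so that $|y|_2\le3$. Take a common good scale $\ell$ for $\sqrt Na$ and $y$. Let $J$ and $I$ index their large entries, and let $x$ keep the entries of $a$ of magnitude at most $\ell/\sqrt N$. Put
\[
V=m\one+Ga_J,\qquad w=y-V,\qquad v=(\clip_\ell y-\clip_\ell V)_{I^c}.
\]
With $\lambda=3\sqrt L$, define
\[
\tau=\|x\|,\qquad s=|G_{I,:}x|_2,\qquad t=|v|_2,\qquad p=\lambda|y|_1+\theta^2|y|_2 .
\]
For $G'=G_{I^c,J^c}$ we have $|G'x-v|_2=o(1)$. Also, $|w|_2^2=s^2+t^2+o(1)$.

Round $m,a_J$ in the definition of $V$, and round $\tau,s,t,p$. This introduces only $o(1)$ errors. Condition on the rows in $I$ and the columns in $J$, which fixes $V$ and $G_{I,:}$. Let $\cX$ consist of the flat pairs $(x',v')$ that have these values of $\tau,s,t$ and for which $y'=v'+(\clip_\ell V)_{I^c}$ satisfies $\lambda|y'|_1+\theta^2|y'|_2\le p$, all up to rounding. It contains $(x,v)$.

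Since $\E(|z_n|-\lambda)_+^2\le e^{-\lambda^2/2}<\theta^4$, the Cauchy--Schwarz inequality gives $\langle z,y'\rangle\le p+o(1)$ on $\cX$. The inner product of $z$ with the fixed vector $(\clip_\ell V)_{I^c}$ is $o(1)$. Hence
\[
|\tau z-v'|_2^2\ge\tau^2-2\tau p+t^2-o(1).
\]
The projection of $x'$ onto the row space of $G_{I,J^c}$ has squared norm at least $s^2/(1-\delta)-o(1)$, because $\|G_{I,:}\|^2\le(1+o(1))r$. This space has dimension $o(N)$, so the projection of $g$ onto it has norm $o(\sqrt N)$. Hence
\[
(g^\T x')^2/N\le(1-\delta)\tau^2-s^2+o(1).
\]
As $|G'x-v|_2=o(1)$, Lemma~\ref{lem:comp} forces $\delta\tau^2+|w|_2^2\le2\tau p+o(1)$. Therefore
\begin{equation}\label{eq:tw}
\tau\le2p/\delta+o(1),\qquad |w|_2\le p/\sqrt\delta+o(1).
\end{equation}

For fixed $m,a_J$ we have $\E V_n^4\le C\theta^{-1}(\E V_n^2)^2$. H\"older's inequality and (F3) then give
\[
|V|_2\le C\theta^{-1/2}|V|_1+o(1)\le C\theta^{-1/2}\big(|y|_1+p/\sqrt\delta\big)+o(1).
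\]
The same bound holds for $|y|_2$. Inserting it into the definition of $p$, and using $\delta\ge\theta$, yields $p\le C\sqrt L\,|y|_1+C\theta p+o(1)$. For small $\theta_0$, this means $p\le C\sqrt L\,|y|_1+o(1)$.

Finally, $1=|m|+\|a\|\le\tau+2|V|_2+o(1)\le O(|y|_1)+o(1)$. So $|y|_1$ is bounded away from zero, which proves the first assertion. The $o(1)$ terms can now be absorbed, and \eqref{eq:tw} gives $|w|_2\le\Lambda|y|_1$.
\end{proof}

\subsection{Part (a)}

For a bounded set $\cS\subset\R^r$, define
\[
\gamma(\cS)=\inf\big\{\max_k\Sigma_{kk}^{1/2}:\ \Sigma\succeq aa^\T\text{ for all }a\in\cS\big\}.
\]
This is the $\gamma_2$ factorization norm in its ellipsoidal form \cite{MNT}. It is at most $\sup_{a\in\cS}\|a\|$. It is subadditive under sums of sets, since $(a+b)(a+b)^\T\preceq aa^\T/t+bb^\T/(1-t)$ for $0<t<1$. Moreover,
\begin{equation}\label{eq:gamma}
\cP\subseteq\conv(\cS\cup\{e_1,\dots,e_r\})\ \text{ and }\ \gamma(\cS)<1\quad\Longrightarrow\quad\rho(H_\natural)>1 .
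\end{equation}
To see this, take an admissible $\Sigma\succ0$ with diagonal less than one. The body $\cB=\{z:z^\T\Sigma z\le1\}$ satisfies \eqref{eq:polar}, and its sections are large enough because $\det\Sigma_{S,S}\le\prod_{k\in S}\Sigma_{kk}$. We verify the hypothesis of \eqref{eq:gamma} in three steps.

\paragraph{Step 1: the large coefficients.}
Let $I_k=\{n:H_{nk}>0\}$. We claim that every $a$ with $|Ha|_1\le1$ has an index set $K$ such that
\begin{equation}\label{eq:split}
\|a_K\|_1\le1.01,\qquad|Ha_{K^c}|_1\le3,\qquad|Ha_{K^c}|_2\le C\Lambda,
\end{equation}
and that
\begin{equation}\label{eq:nsp}
|(Ha)_{I_k}|_1\le0.01\quad\text{whenever }a_k=0 .
\end{equation}

Apply Lemma~\ref{lem:right} to $y=Ha=m\one+G(\sigma a)$, where $m=\one^\T a$. It gives a thin set $J$ such that $V=m\one+\sigma Ga_J$ satisfies $|y-V|_2\le\Lambda$. If $a_k=0$, then (F3) and the Cauchy--Schwarz inequality give $|y_{I_k}|_1\le\theta(1+\Lambda)+\sqrt\theta\Lambda+o(1)$. This proves \eqref{eq:nsp} when $C_0$ is large.

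Put $T=100\Lambda^2\ge100$, and consider the convex Huber function
\[
\psi(s)=\min_t\Big(|s-t|+\frac{t^2}{4T}\Big)=\begin{cases}s^2/(4T),&|s|\le2T,\\|s|-T,&|s|>2T.\end{cases}
\]
The average of $\psi(V_n)$ is at most $1+\Lambda^2/(4T)=1.0025$. Let $h_k$ be fresh independent copies of an entry of $H$. For $Q\subseteq J$, put $Y_Q=m+\sum_{k\in Q}a_k(h_k-1)$. By (F3) and Jensen's inequality,
\[
\E\psi(Y_Q)\le\E\psi(Y_J)\le1.003 .
\]
Taking $Q=\emptyset$ shows that $|m|\le T$.

Let $K=\{k\in J:|a_k|>1000T\theta\}$. Take $Q\subseteq K$ of size $j\le0.001/\theta$. On the event that $h_k$ is the only nonzero variable indexed by $Q$, we have $\psi(Y_Q)\ge|a_k|h_k-\|a_Q\|_1-2T$. Summing over these disjoint events gives
\[
1.003\ge(1-\theta)^{j-1}\big((1-j\theta)\|a_Q\|_1-2T\theta j\big)\ge0.999\cdot0.997\,\|a_Q\|_1 .
\]
Hence $\|a_Q\|_1\le1.01$. A subset of size $\lfloor0.001/\theta\rfloor$ would have $\|a_Q\|_1\ge T/2$. So $K$ is smaller than that, and $\|a_K\|_1\le1.01$. The second bound in \eqref{eq:split} follows from (F1).

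Now let $Y=Y_{J\setminus K}$ and $s^2=\E Y^2$. The random summands of $Y$ are bounded by $2000T$, so $\E Y^4\le C(s^4+T^2s^2)$ and $\E|Y|^3\le C(s^3+Ts^2)$. Pointwise, $Y^2\le4\psi(Y)(T+|Y|)$. The Cauchy--Schwarz inequality gives
\[
s^4\le4\,\E\psi(Y)\,\E\big[Y^2(T+|Y|)\big]\le C(Ts^2+s^3),
\]
and hence $s\le C\Lambda$. The last bound in \eqref{eq:split} follows from (F3) and the identity
\[
Ha_{K^c}=(y-V)+(m\one+\sigma Ga_{J\setminus K})-(\one^\T a_K)\one .
\]

\paragraph{Step 2: an ellipsoid for the remaining coefficients.}
Let $\cS_0$ be the set of all $a$ with $|Ha|_1\le3$ and $|Ha|_2\le C\Lambda$, as in \eqref{eq:split}. We show that
\begin{equation}\label{eq:S0}
\gamma(\cS_0)\le CL^2\sqrt{\theta/\delta}.
\end{equation}
Let $P=I-\one\one^\T/N$ and $B=PG/\sqrt N$, so that $\sigma\sqrt N\,B=PH$. For fixed $\kappa\in[0,6]$, we first claim that
\begin{equation}\label{eq:res}
\big[(B^\T B+\kappa^2I)^{-1}\big]_{kk}\le C/\max(\kappa,\delta)\quad\text{for all }k .
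\end{equation}

Let $G_{-k}$ be $G$ without its $k$th column $G_k$. Take the spectral subspace of $G_{-k}G_{-k}^\T$ for $[0,\kappa^2N]$, intersect it with $\one^\perp$, and let $Q_k$ project onto the result. By (F2) and a dimension count, $Q_k$ has rank at least $c\max(\kappa,\delta)N$. It is independent of $G_k$. By the Hanson--Wright inequality \cite{Ver}, $\|Q_kG_k\|^2$ is at least half this rank, for all $k$. If $x_k=1$, then $\|Q_kG_k\|/\sqrt N\le\|Bx\|+\kappa\|x\|$. Therefore
\[
\min_{x_k=1}\big(\|Bx\|^2+\kappa^2\|x\|^2\big)\ge c\max(\kappa,\delta),
\]
which is \eqref{eq:res}. The case $\kappa=0$ also shows that $B$, and hence $H$, has rank $r$ for every $\delta>0$.

Put $\kappa_j=2^j\delta$, for $j=0,1,\dots$ up to the first index with $\kappa_j\ge3$. There are at most $CL$ indices. Let $E_0$ project onto the right singular vectors of $B$ with singular values at most $\delta$. For $j\ge1$, let $E_j$ do the same for $(\kappa_j/2,\kappa_j]$.

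A unit vector $u$ in the range of $BE_j$ is orthogonal to $\one$, so $|G^\T u|_2=\|B^\T u\|\le\kappa_j$. By Lemma~\ref{lem:left}, its $\lceil\delta N\rceil$ largest entries have squared norm at most $C\kappa_jL$. Each other entry then has magnitude at most $\sqrt{C\kappa_jL/(\delta N)}$. Treating the two groups separately, we get for $a\in\cS_0$
\[
\sigma|u^\T Ba|=\frac{|u^\T Ha|}{\sqrt N}\le C\sqrt{\kappa_jL}\,\Big(|Ha|_2+\frac{|Ha|_1}{\sqrt\delta}\Big)\le C\sqrt{\kappa_jL}\,\Lambda .
\]
Thus $\|BE_ja\|^2\le C\theta\kappa_jL\Lambda^2$, which implies
\[
(E_ja)(E_ja)^\T\preceq C\theta\kappa_jL\Lambda^2\,E_j(B^\T B)^{-1}.
\]
The matrix $E_j(B^\T B)^{-1}$ is dominated by $(B^\T B)^{-1}$ for $j=0$, and by $5(B^\T B+\kappa_j^2I)^{-1}$ for $j\ge1$. By \eqref{eq:res}, its diagonal is at most $C/\kappa_j$. Hence $\gamma(E_j\cS_0)\le C\sqrt{\theta L}\,\Lambda$. Summing over $j$ proves \eqref{eq:S0}.

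\paragraph{Step 3: the points of $\cP$.}
Let $\hat H=N\bar H=H\diag(\nu)^{-1}$ and $\cS_1=\diag(\nu)\cS_0$. For large $C_0$, we have $\gamma(\cS_1)\le0.001$. By Step~1,
\begin{equation}\label{eq:fsplit}
|\hat Hf|_1\le1\quad\Longrightarrow\quad\|f_K\|_1\le1.02\ \text{ and }\ f_{K^c}\in\cS_1\ \text{ for some }K.
\end{equation}
In particular, $\|f\|_\infty\le1.02\,|\hat Hf|_1$ for every $f$.

Take $f\in\cP$, so that $|\hat Hf|_1=1$. Fix $k$ and put $x=f-f_ke_k$. The vector $\hat Hx$ has average $1-f_k$ and is nonnegative outside $I_k$. By \eqref{eq:nsp},
\[
1-f_k\ge0.98\,|\hat Hx|_1 .
\]
Summing the inequalities $\hat Hf\ge0$ over $I_k$ also gives $f_k+0.01\,|\hat Hx|_1\ge0$. Together these imply $-1/97\le f_k\le1$, with $f_k=1$ only if $f=e_k$.

If all entries of $f$ are at most $0.9$, put $f'=f$. If $0.9<f_k<1$ for some $k$, put $f'=0.9e_k+0.1x/(1-f_k)$, so that $f$ lies on the segment from $e_k$ to $f'$. In both cases $f'$ belongs to
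\[
\cS=\{f':|\hat Hf'|_1\le1.003,\ \|f'\|_\infty\le0.9\}.
\]
Thus $\cP\subseteq\conv(\cS\cup\{e_1,\dots,e_r\})$. By \eqref{eq:fsplit}, every point of $\cS$ is the sum of a point of $1.003\,\cS_1$ and a vector of squared norm at most $0.9\cdot1.02\cdot1.003<0.96^2$. So $\gamma(\cS)<0.97$, and \eqref{eq:gamma} with Theorem~\ref{thm:main}(b) proves part (a).

\subsection{Parts (b) and (c)}

If the factors are identified, all entries of $F$ are less than one. Then $e_1$ is the unique maximizer of $a_1$ on $\cP$, and hence a vertex. At least $r-1$ of the inequalities $\bar Ha\ge0$ are active there, so the first column of $H$ has at least $r-1$ zeros. But it has $(1-\theta+o(1))N$ zeros, which is too few when $\delta<\theta$. This proves (b).

For (c), note that $\delta$ is small. Apply (F2) with $\kappa=C\delta$ large enough to give $2\delta N$ eigenvalues. Then $G$ has at least two singular values that are at most $C\delta\sqrt N$. So there is a unit vector $v\perp\one$ with $\|Hv\|\le C\sigma\delta\sqrt N$.

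Suppose that $\bar H$ is sufficiently scattered. Then $\cK$ contains the unit ball around $\one$, and so $\nu+v/2=H^\T w$ for some $w\ge0$. Summing the coordinates and using (F1) gives $\|w\|_1=1+o(1)$. The vector $u=w-\one/N$ thus satisfies $H^\T u=v/2$ and $\|u\|_1\le3$. In particular,
\begin{equation}\label{eq:ulow}
1/2=u^\T Hv\le C\sigma\delta\sqrt N\,\|u\| .
\end{equation}
The vector $G^\T u$ differs from $v/(2\sigma)$ by a multiple of $\one$. By \eqref{eq:ulow}, there is therefore an $m$ with $|G^\T u/\|u\|-m\one|_2\le C\delta$.

Apply Lemma~\ref{lem:left} with a small absolute constant $\kappa$. It shows that the $\lceil\kappa N\rceil$ largest entries of $u$ carry at most half of $\|u\|^2$. The others have magnitude at most $\|u\|_1/(\kappa N)$, so $\|u\|^2\le2\|u\|_1^2/(\kappa N)\le C/N$. Now \eqref{eq:ulow} gives $\delta\ge c\sqrt\theta$, a contradiction when $c_0$ is small. \hfill$\square$

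\section{Validation and Discussion}\label{sec:disc}

We illustrate Theorem~\ref{thm:main} on a family in which the thresholds can be computed exactly. Let $r\ge4$ be even, and let $u\in\{\pm1\}^r$ split the sources into two equal groups. For $0<\eta<1$, let the rows of $H_\natural$ be
\[
(1+\eta)e_i^\T+(1-\eta)e_j^\T\qquad\text{for all ordered pairs with }u_i\ne u_j .
\]
Each sample mixes one source from each group, and all column sums are equal.

We have $\cK=\{x\ge0:|u^\T x|\le\eta\,\one^\T x\}$. Indeed, a nonzero vector in this set, with group sums $s_1$ and $s_2$, is the average of the vectors $s_1e_i+s_2e_j$ with weights $x_ix_j/(s_1s_2)$. Each of these lies in the cone of two rows. Hence $F$ has the two columns $f_\pm=(\one\pm u/\eta)/r$. Its largest entry in magnitude is $(1+1/\eta)/r$. Its nonzero minors of order two are $\pm4/(\eta r^2)$, at most the square of that entry in magnitude. Also, $\|f_\pm\|^2=(1+\eta^{-2})/r$. Consequently,
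\[
\text{\eqref{eq:crit} identifies the factors}\iff\eta>\frac1{r-1},\qquad
\bar H\text{ is sufficiently scattered}\iff\eta>\frac1{\sqrt{r-1}} .
\]
For $r=100$, mixtures in the proportion $51:49$ are identified, while sufficient scattering asks for more than $55:45$.

Since $\gamma(\{f_+,f_-\})\le(1+1/\eta)/r$, implication \eqref{eq:gamma} shows that $\rho(H_\natural)>1$ throughout the identifiable range. Near the end of that range, $\|f_\pm\|>\sqrt{r-2}$. This is essentially the largest possible violation of sufficient scattering, because Theorem~\ref{thm:main}(a) forces every column of $F$ to have norm less than $\sqrt r$.

The new sufficient condition also applies to VolMin, which imposes $H\one=\one$ in place of $H^\T\one=\one$. Suppose that $H_\natural\one=\one$, and that Definition~\ref{def:rho} holds for some $\rho>1$ with $\cK=\cone\{H_\natural^\T\}$. A feasible factor is $H_\natural A$ with $A\one=\one$. The columns $a_j$ of $A$ have positive sums, because $\one$ is interior to $\cK$, and these sums add up to $r$. The proof of Theorem~\ref{thm:main}(b) and the AM--GM inequality give $|\det A|\le\prod_j\one^\T a_j\le1$, with $|\det A|=1$ only for permutations. So VolMin identifies the factors as well.

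In summary, the minors of the facet normals decide whether criterion \eqref{eq:crit} succeeds, and the volumes of inscribed ellipsoids decide it up to the factor $\sqrt e$. These results concern global optima for noiseless data. They do not provide an efficient solver or test, since $F$ can have exponentially many columns. We also do not know how much of the factor $\log^4(1/\theta)$ in Theorem~\ref{thm:random} is needed.

\end{document}
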